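# A Tight Sample Complexity Analysis for Max-Pooling Networks Trained Layer by Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-pooling networks are a natural model for detecting a pattern that may occur anywhere in an image. Brutzkus and Globerson proved that layerwise gradient descent learns such a task from $O(d)$ examples, where $d$ is the filter dimension, however wide the network is. Here we determine how far this guarantee can be improved. When the numbers of patches and patterns are of order $d$ and the first layer is trained for $T$ steps, the threshold for learning is $(d/T)^{2/5}$ examples, up to logarithmic factors. Below the threshold, the second layer fits its training data but gives almost every test image the same label. Above it, the test error vanishes. For fixed $T$, the upper bound holds for any number of patches and patterns, so the optimal exponent in their theorem is exactly $2/5$.

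## 1. Introduction

Convolutional networks (CNNs) with max pooling generalize well even when they are large enough to memorize their training data. Brutzkus and Globerson (2021), henceforth BG, explained this in a model where each image holds one discriminative pattern among many spurious ones. Their CNN class has VC dimension exponential in the filter dimension $d$, yet layerwise gradient descent reaches test error $O(\sqrt{d/m})$ from $m$ examples.

Their proof follows the "lucky" filters, a fraction of about $1/d$ that prefer a discriminative pattern at initialization. All other filters are handled by a worst-case bound. The task itself needs only $O(\log d)$ examples, since the presence of a given spurious pattern agrees with all $m$ labels with probability $2^{-m}$. This leaves an exponential gap, and leads us to ask:

*How many examples does layerwise gradient descent really need to train a max-pooling network?*

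We answer this question up to logarithmic factors. Our contributions are the following.

1. **A lower bound at every width.** Suppose there are $\Theta(d)$ patches and $d$ patterns, and the first layer is trained for $T$ steps. With somewhat fewer than $(d/T)^{2/5}$ examples, the test error is at least $1/2-1/d$. This holds for all widths, step sizes and initialization scales allowed by BG.
2. **A matching upper bound.** Somewhat more than $(d/T)^{2/5}$ examples suffice. For fixed $T$, we also show that $\tilde O(d^{2/5})$ examples suffice for any number of patches and patterns.
3. **Max pooling searches through the patterns.** We prove that unlucky filters discard spurious patterns at a steady rate. After $T$ steps, a fraction $\tilde\Theta(T/d)$ of the filters has found a discriminative pattern. Thus longer training lowers the sample complexity, while extra width does not.

The exponent has a short explanation. In suitable units, the two classes of pooled features have squared distance $T/d$. The unlucky filters add nearly orthogonal noise of squared norm $1/m$. The second layer therefore gives each training example a weight of about $m$, and the label of a test image contributes about $m^2T/d$ to the output. The output also has an offset of about $m^{-1/2}$, caused by the chance imbalance of the training labels. The two terms are comparable when $m^{5/2}=d/T$.

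## 2. Related Work

The closest result is Theorem 5.1 of BG. We use their model, their notion of lucky filters, and their reduction of the second phase to margin maximization. Lemma 4.4 below is a variant of their argument. We know of no earlier polynomial lower bound or sublinear upper bound for their algorithm.

Yu et al. (2019) analyze training dynamics on a related pattern task. Vardi et al. (2022) give norm-based bounds for networks with pooling. Li et al. (2021), Malach and Shalev-Shwartz (2021) and Lahoti et al. (2024) separate CNNs from fully connected networks. The last of these treats a moving signal in Gaussian noise, with a CNN upper bound that is nearly linear in the patch dimension. Edelman et al. (2023) study trade-offs between data, time, width and luck for sparse parities. None of these results determines the sample complexity in our setting.

Hall et al. (2005) showed that in high dimension a support vector machine can assign all new points to the larger training class. Our lower bound rests on this effect. They take the feature distribution as given and the sample size as fixed. Here the sample size grows, and both the signal and the noise are produced by gradient descent. To control the Gram matrix of the noise we use a standard decoupling and net argument (see Vershynin, 2012).

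## 3. Preliminaries

**Data Generating Distribution:** Let $o_1,\dots,o_l\in\mathbb R^d$ be orthonormal, with $3\le l\le d$. We identify patterns with their indices. The *spurious* patterns are $\mathcal S=\{3,\dots,l\}$, and $q=l-2$.

An example has a uniform label $y\in\{\pm1\}$ and $n\ge2$ patches $x[1],\dots,x[n]$. One random patch equals $o_1$ if $y=1$ and $o_2$ if $y=-1$. The other patches are independent and uniform on $\mathcal S$. The set of spurious patterns in $x$ is its *background* $b$, which is independent of $y$. An example *meets* a set if its background intersects it, and *misses* it otherwise. Put
$$\Delta=\min(n-1,q),\qquad p=\Delta/q .$$
A fixed spurious pattern is met with probability at most $p$. A fixed set of $h$ spurious patterns is missed with probability $(1-h/q)^{n-1}\le e^{-ph}$.

**CNN Architecture:** With $k$ filters and $s^+=\max(s,0)$, the network is
$$N(x)=\sum_{i=1}^k a_i\max_{j}\,(w_i\cdot x[j])^+ .$$

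**CNN Training Algorithm:** The $m$ examples are split into $S_1$ and $S_2$, of sizes $m_1=\lceil m/2\rceil$ and $m_2=\lfloor m/2\rfloor$. Independently, each $w_i$ starts uniform on the sphere of radius $r>0$ and each $a_i$ starts uniform in $\{\pm1\}$.

The algorithm takes $T\ge1$ gradient steps of size $\eta_1$ in the $w_i$, on the average logistic loss over $S_1$. It then takes $T_2\to\infty$ steps of size $\eta_2$ in the $a_i$, on the average logistic loss over $S_2$. We always assume the conditions of BG:
$$k>8d^3,\qquad \eta_1\le\frac1{4k(T+1)},\qquad r\le\frac{\eta_1}{200},\qquad \eta_2<8k .$$

Let $u_{ij}^t=w_i^{(t)}\cdot o_j/\eta_1$. At time $t$, filter $i$ orders the patterns by decreasing $u^t_{ij}$. We break ties by index. An example *selects* its first pattern in this order if that coordinate is positive, and selects nothing otherwise. With $N_t$ the network at time $t$ and $a_i$ the initial signs,
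$$u^{t+1}_{ij}=u^t_{ij}+\frac{a_i}{m_1}\sum_{s\in S_1\text{ selects }j}c_s^t,\qquad c_s^t=\frac{y_s}{1+e^{y_sN_t(x_s)}} .\tag{1}$$
Since $|u^t_{ij}|\le t+1$, we have $|N_t|\le1/4$, and so
$$|c_s^t-y_s/2|\le |N_t(x_s)|/4\le1/16 .\tag{2}$$

The rescaled pooled features are $z_i(x)=\frac1T\max_{j\in x}(u^T_{ij})^+\in[0,1]$. On $\mathbb R^k$ we use the inner product $\langle v,v'\rangle=\frac1k\sum_iv_iv_i'$ and its norm $\|\cdot\|$. The ordinary Euclidean norm is $\|\cdot\|_2$. Define
$$\hat a=\arg\min\{\|v\|:\ y_s\langle v,z(x_s)\rangle\ge1\text{ for all }s\in S_2\}.$$

Soudry et al. (2018, Lemma 1 and Theorem 3) prove the following for separable data with data matrix $Z$. Gradient descent on the summed logistic loss, from any starting point and with step size below $8/\|Z\|_{\rm op}^2$, drives the loss to zero and converges in direction to the maximum margin separator. Our unscaled features give $\|Z\|_{\rm op}^2\le m_2/(16k)$, so the step size $\eta_2/m_2$ qualifies. Separability follows from Lemma 4.4.

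We therefore say that the trained network *labels $x$ by $y$* if $y\langle\hat a,z(x)\rangle>0$. In that case all sufficiently late iterates do so too. The *test error* is the probability that a new image is not labeled correctly.

**Notation:** Let $L=\log d$ and $D=\Delta/T$. "With high probability" (whp) means probability $1-o(1)$ as $d\to\infty$, uniformly in the other parameters.

Each theorem has a fixed parameter $\kappa$ and a large constant $C_0$, which is chosen last. We write $A\lesssim B$ if $A\le L^CB$, where $C$ depends only on $\kappa$. We write $A\ll B$ if $A\le L^{-C}B$, where $C$ can be made as large as needed by increasing $C_0$. The setting is *proportional* if $l=d$ and $d/\kappa\le n\le\kappa d$. In that case $D=\Theta(d/T)$.

## 4. Sample Complexity of Gradient Descent

Our main result locates the threshold for learning.

**Theorem 4.1.** *For every $\kappa\ge1$ there is $C_0$ such that the following holds in the proportional setting, for all $T\le d/L^{C_0}$.*

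1. *If $L^{C_0}\le m\le (d/T)^{2/5}L^{-C_0}$, then whp the trained network gives the majority label of $S_2$ to all but a $1/d$ fraction of test images. Its test error is thus at least $1/2-1/d$.*
2. *Suppose $m\ge(d/T)^{2/5}L^{C_0}$, and either $m\le(d/T)^2$ or $\eta_1\le\sqrt d/(kT^2)$. Then whp the test error is $o(1)$.*

The side condition in the second statement only concerns sample sizes far above the threshold. It holds automatically when $T\le4\sqrt d$. For short training, the upper bound needs no assumption on $n$ and $l$.

**Theorem 4.2.** *For every $\kappa\ge1$ there is $C_0$ such that, for all $n\ge2$, $3\le l\le d$ and $T\le L^\kappa$, if $m\ge\Delta^{2/5}L^{C_0}$ then whp the test error is $o(1)$.*

Define the sample complexity as the least $m_0$ such that every $m\ge m_0$ gives test error at most $0.1$ with probability at least $0.9$. The two theorems immediately give the following.

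**Corollary 4.3.** *For every fixed $T$, the worst case over $n$ and $l$ of the sample complexity is $\tilde\Theta(d^{2/5})$. In the proportional setting it is $\tilde\Theta((d/T)^{2/5})$ for all $T\le4\sqrt d$.*

*Proof of Theorems 4.1 and 4.2.* The proof has three parts, and the proofs of the lemmas are in the appendix. The first part shows that the initialization confines each filter to a small window of patterns. The second part determines the signal and the noise created by training the first layer. The third part approximately solves the margin problem of the second layer.

### Part 1: Properties of the Initialization

Call filter $i$ *$R$-promising* for label $+1$ if $a_i=1$, $u^0_{i1}>0>u^0_{i2}$, and at most $R$ spurious patterns initially precede $o_1$. The definition for label $-1$ is symmetric.

The initial coordinates are exchangeable, and their signs are independent and uniform given their absolute values. Making $u^0_{i1}$ positive can only improve the rank of $o_1$. Hence, for integers $0\le R\le q$,
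$$\mathbb P(i\text{ is }R\text{-promising})\ge\frac{R+1}{8(q+1)} .\tag{3}$$

Such a filter never selects $o_2$, and $\theta_t=u^t_{i1}$ is nondecreasing. Let $A_t$ be the set of spurious patterns that precede $o_1$ at time $t$. A spurious pattern outside $A_t$ can only be selected by negative examples, so its coordinate cannot increase. Therefore
$$A_{t+1}\subseteq A_t .\tag{4}$$

**Lemma 4.4.** *If $m\ge L$, then whp, for each label, a fraction $\Omega(1/\Delta)$ of the filters are* detectors*: at time $T$, the coordinate of that label's pattern is at least $0.14T$, and all other coordinates are at most $0.015T$.*

Let $\langle v_0,z\rangle$ be $8$ times the average of $z_i$ over the positive detectors, minus $8$ times the average over the negative detectors. Then $y\langle v_0,z(x)\rangle\ge1$ for every example, and $\|v_0\|^2=O(\Delta)$.

We use a standard margin bound (Shalev-Shwartz and Ben-David, 2014, Theorem 26.13). If $\|z\|\le1$ and $v_0$ separates the distribution with margin $1$, then with probability $1-\varepsilon$ the error of $\hat a$ is at most
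$$2\|v_0\|/\sqrt{m_2}+(1+\|v_0\|)\sqrt{2\log(2/\varepsilon)/m_2}.$$
Taking $\varepsilon=1/L$ proves both upper bounds when $m>\Delta L$.

Now let $m\le\Delta L$. For every $n\ge d^2$, a background equals $\mathcal S$ except with probability $de^{-d}$, so we may replace larger $n$ by $d^2$. The hypotheses of either theorem then give
$$m\gg1,\qquad D\gg1,\qquad m\le\Delta L,\qquad k\eta_1T\sqrt m\le DL,\qquad n\le d^2 .\tag{5}$$
We assume (5) from now on.

Put $\beta=1/(L\sqrt m)$ and $H=\lceil10L/p\rceil$. Let $\bar y_1,\bar y_2$ be the average labels in $S_1,S_2$. In the proportional setting we also put
$$K=\lceil C_1\log L\rceil,\qquad \rho=(1-K/q)^{n-1},$$
for a constant $C_1$ fixed in Appendix E. Then $H=O(L)$ and $L^{-3\kappa C_1}\le\rho\le L^{-C_1/(2\kappa)}$.

Given an ordering of $\mathcal S$, the *cell* $E_j$ consists of the examples of $S_1$ whose first spurious pattern is $j$. Let $G_j=\sum_{s\in E_j}y_s$. The next lemma holds for all orderings at once, so it applies to the orderings produced by training.

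**Lemma 4.5.** *Whp the following hold.*

1. *$4\beta\le|\bar y_1|,|\bar y_2|\le L/\sqrt m$.*
2. *Every set of $H$ spurious patterns is missed by fewer than $H$ examples of $S_1$.*
3. *For every ordering, $\sum_jG_j^2\lesssim m$.*
4. *In the proportional setting, every set of $K$ spurious patterns is missed by at most $2\rho m_1$ examples of $S_1$, and by at least $\rho m_1/4$ of each label. For every ordering, the sum of $|G_j|$ over the patterns after the first $K$ is at most $L^2\sqrt{\rho m}$.*

Cut the initial ordering of $\mathcal S$ by filter $i$ into blocks of length $H$. The *window* $Q_i$ is the union of the first $T+1$ blocks. By (5), $|Q_i|\le22Lq/D\le q/4$.

Call filter $i$ *typical* if $\max_j|u^0_{ij}|\le L/\sqrt d$ and every example of $S_1$ meets every block of $Q_i$. A typical filter is *regular* if
$$\min_{j\in Q_i}u^0_{ij}>\max(0,u^0_{i1},u^0_{i2}),$$
and *exposed* otherwise.

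**Lemma 4.6.** *Whp the following hold.*

1. *The fraction of atypical filters is at most $d^{-6}$, and the fraction of exposed filters is $\lesssim1/D$.*
2. *For each sign, at least $k/3$ filters are regular and have that sign $a_i$.*
3. *For every $j\in\mathcal S$, the fraction of filters with $j\in Q_i$ is $\lesssim1/D$. The fraction that are exposed and have $j\in Q_i$ is $\lesssim1/D^2$.*

### Part 2: First Layer Dynamics

We work on the events above. Let $\bar N_t=\max_{t'\le t}\max_{s\in S_1}|N_{t'}(x_s)|$. Using the cells of filter $i$ at time $t$, put
$$g^t_{ij}=\frac{a_i}{m_1}\sum_{s\in E_j}c^t_s .$$
For a typical filter, let $\tilde u_{ij}=(u^T_{ij})^+\mathbf 1[j\in Q_i]/T$ and $U_i=\|\tilde u_i\|_2$. The *wrong* pattern for filter $i$ is $o_2$ if $a_i=1$, and $o_1$ otherwise.

**Lemma 4.7.** *There is $\epsilon$ with $\max(L/\sqrt d,\ m^{-1/2})\le\epsilon\lesssim m^{-1/2}$ such that:*

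1. *A typical filter changes no spurious coordinate outside its first $T$ blocks. In a regular filter, every example of $S_1$ selects its first spurious pattern at every step.*
2. *For $t<T$, we have $\|g_i^t\|_2\le\epsilon$ and $\bar N_t\le\epsilon(t+1)/T$.*
3. *A typical filter has $U_i\le\epsilon+1/T$. If it never selects its wrong pattern, then $U_i\le\epsilon$.*

Fix $C_2\ge1$ so that $2L^{-C_2}\epsilon\le\beta$. The next two lemmas concern the proportional setting. Both use the fact that the total increment of a regular filter follows the label imbalance. A filter whose sign is the minority label keeps losing mass on its leading spurious patterns, and must move on to new ones.

**Lemma 4.8.** *If $T\ge L^{C_2}$, then whp a fraction $\gtrsim1/D$ of the filters are typical, never select their wrong pattern, and end with coordinate at least $\rho T/20$ on the pattern of the minority label of $S_1$.*

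In the other direction, the imbalance makes many regular filters grow on a few spurious patterns. This is the source of the noise.

**Lemma 4.9.** *Suppose $T\ge L^{C_2}$ or $m\le\sqrt d$. There is a sign such that, in every regular filter of that sign, the largest spurious coordinate at time $T$ is $\gtrsim T/\sqrt m$. If $m\le\sqrt d$, the $(K+1)$-th largest is at most half the largest.*

We now describe the learned representation, conditionally on $S_1$ and the initialization. Define truncated features $\tilde z_i(b,y)$ as follows:

- For an atypical filter, $\tilde z_i=0$.
- For a regular filter, $\tilde z_i=\max_{j\in b}\tilde u_{ij}$, where an empty maximum is $0$.
- For an exposed filter, $\tilde z_i$ is the larger of $\max_{j\in b}\tilde u_{ij}$ and the coordinate of the pattern of $y$ at time $T$, divided by $T$.

Let $\mathbb P_0$ include each spurious pattern in $b$ independently, with probability $p_0=1-e^{-(n-1)/q}$. Write
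$$\mu_\pm=\mathbb E_0\,\tilde z(b,\pm1)=\mu+\delta_\pm ,$$
where $\mu$ is supported on the regular filters and $\delta_\pm$ on the exposed ones. Define
$$\delta=\delta_+-\delta_-,\qquad \sigma^2=\frac1k\sum_{i\text{ regular}}\operatorname{Var}_0(\tilde z_i),\qquad \xi=z(x)-\mu_y .$$
A regular filter has $0\le\tilde z_i\le\epsilon$. With Lemma 4.6 this gives
$$\sigma^2\le\epsilon\|\mu\|\le\epsilon^2,\qquad \|\delta_\pm\|^2\lesssim1/D,\qquad \langle\mu,\delta_\pm\rangle=0 .\tag{6}$$

Let $P$ be the orthogonal projection onto $V=\operatorname{span}(\mu,\delta_+,\delta_-)$.

**Lemma 4.10.** *There are $\nu\lesssim(Dm)^{-1/2}$ and $\omega\lesssim(Dm)^{-1/2}+1/D$, with $\omega\ge\nu\sigma\sqrt{2m}$, such that:*

1. *For each fixed $v$, a new example satisfies $|\langle v,\xi\rangle|\le\nu\|v\|$ except with probability $2d^{-4}$.*
2. *Whp, $\|P\xi_s\|\le\nu$ for all $s\in S_2$. Moreover, the Gram matrices of $(\xi_s)_{s\in S_2}$ and of $(\xi_s-P\xi_s)_{s\in S_2}$ are both within $\omega$ of $\sigma^2I$ in operator norm.*

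**Lemma 4.11.** *Whp the following hold.*

1. *In the setting of either theorem, $\|\delta\|^2\gtrsim1/D$. There is also $v^*\in V$ with $\pm\langle v^*,\mu_\pm\rangle\ge1$ and $\|v^*\|^2\lesssim D+m$.*
2. *In the proportional setting with $m\le\sqrt d$, we have $\sigma^2\gtrsim1/m$ and $\|\mu\|^2\gtrsim1/m$.*

### Part 3: Optimizing the Second Layer

Let $\pi_\pm$ be the label frequencies in $S_2$, and let $\gamma_\pm=\pm\langle\hat a,\mu_\pm\rangle$. By Lemma 4.10(1), except with probability $2d^{-4}$, a test example satisfies
$$|y\langle\hat a,z(x)\rangle-\gamma_y|\le\nu\|\hat a\| .\tag{7}$$
So it suffices to understand the two numbers $\gamma_\pm$.

**Lemma 4.12.** *Suppose $\sigma^2\ge2\omega$, and put $\zeta=\omega/\sigma^2$. Then $\|\hat a\|^2\le2m_2/\sigma^2$ and $\nu\|\hat a\|\le\zeta$. Moreover, there are $\Lambda_\pm\ge0$ with $\Lambda_++\Lambda_-\le2$ such that*
$$|\Lambda_\pm-\pi_\pm(1-\gamma_\pm)^+|\le3\zeta,\tag{8}$$
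$$\Big\|\frac{\sigma^2}{m_2}P\hat a-(\Lambda_+\mu_+-\Lambda_-\mu_-)\Big\|\le2\nu .\tag{9}$$

Put $\Gamma=m/(D\sigma^2)$. This will be the size of the label's contribution to the output.

**The lower bound.** Here $m^{5/2}\ll D$. By Lemma 4.11(2),
$$\Gamma\lesssim m^2/D\ll\beta,\qquad \zeta\lesssim\sqrt{m/D}+m/D\ll\beta,\qquad \nu/\|\mu\|\lesssim D^{-1/2}\ll\beta .$$
In particular Lemma 4.12 applies. Pairing (9) with $\delta_\pm$ and using (6) gives $|\langle\hat a,\delta_\pm\rangle|\lesssim\Gamma$. Hence $\alpha=\langle\hat a,\mu\rangle$ satisfies $|\gamma_\pm\mp\alpha|\ll\beta$.

Pairing (9) with $\mu$ gives
$$|c\alpha-(\Lambda_+-\Lambda_-)|\le2\nu/\|\mu\|,\qquad\text{where }c=\frac{\sigma^2}{m_2\|\mu\|^2}\le1 .$$
Substituting (8), we obtain $|h(\alpha)|\le\beta$ for the function
$$h(s)=\pi_+(1-s)^+-\pi_-(1+s)^+-cs .$$

This function is decreasing and $2$-Lipschitz, and $h(0)=\bar y_2$. Since $|\bar y_2|\ge4\beta$, the number $\alpha$ has the sign of $\bar y_2$, and $|\alpha|\ge\beta$. By (7), all but a $2d^{-4}$ fraction of test images have output within $\beta/2$ of $\alpha$. This proves Theorem 4.1(1).

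**The upper bounds.** Here $m^{5/2}\gg D$. Let $B=L^C(D+m)$ be the bound on $\|v^*\|^2$ from Lemma 4.11(1). Then
$$\nu^2B\lesssim\frac1m+\frac1D\ll1,\qquad \frac{\omega B}m\lesssim\sqrt{\frac D{m^3}}+\frac1m+\frac1D\ll1 .$$
Thus $2v^*$ is feasible for the margin problem. It follows that $\|\hat a\|^2\le4B$ and $\nu\|\hat a\|\le1/10$. By (7), it remains to prove $\gamma_\pm>\nu\|\hat a\|$.

*Case 1: $\sigma^2B\le m_2/200$.* The average of $\xi_s$ over either class of $S_2$ has squared norm at most $3(\sigma^2+\omega)/m_2\le3/(100B)$. Averaging the margin constraints over that class gives $\gamma_\pm\ge1-\sqrt{12/100}>1/2$.

*Case 2: $\sigma^2B>m_2/200$.* Now $\sigma^2\ge2\omega$, so Lemma 4.12 applies. Since $\sigma^2\lesssim1/m$, we have $m^2\lesssim D+m$. Hence $m\le D$ and $\Gamma\lesssim1$.

Pair (9) with $\mu$, and use $\|\mu\|\ge\sigma^2/\epsilon$ from (6). This gives
$$|\Lambda_+-\Lambda_-|\le\frac{\sigma^2\|\hat a\|/m_2+2\nu}{\|\mu\|}\lesssim\frac{m^{-3/2}}{\sigma^2}=\frac D{m^{5/2}}\,\Gamma .$$
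Also $|\pi_+-\pi_-|\le L/\sqrt m\lesssim m^{-3/2}/\sigma^2$, and $\zeta/\Gamma=\omega D/m\ll1$. Therefore
$$\chi:=\zeta+|\Lambda_+-\Lambda_-|+|\pi_+-\pi_-|\ll\Gamma\lesssim1 .$$

By (8), the numbers $(1-\gamma_+)^+$ and $(1-\gamma_-)^+$ differ by $O(\chi)$. If one of $\gamma_\pm$ is at least $1/2$, then both are at least $1/4$, and we are done. Otherwise $|\gamma_+-\gamma_-|=O(\chi)$ and $\Lambda_+\ge1/5$. Pairing (9) with $\delta$ then gives
$$\frac{\sigma^2}{m_2}(\gamma_++\gamma_-)\ge\Lambda_+\|\delta\|^2-\chi\|\delta_-\|\|\delta\|-2\nu\|\delta\|\ge\frac{\|\delta\|^2}{10}\gtrsim\frac1D .$$
Hence $\gamma_\pm\gtrsim\Gamma\gg\zeta\ge\nu\|\hat a\|$. This proves Theorem 4.1(2) and Theorem 4.2. ∎

## 5. Discussion

We have shown that the linear guarantee of BG improves to $d^{2/5}$, and that for a fixed number of first-layer steps it improves no further. Longer training lowers the threshold to $(d/T)^{2/5}$. The label imbalance plays two roles in this result. It drives the search that creates the signal, and it produces the offset that the signal must overcome.

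Several questions remain. Our bounds are asymptotic, and we have not optimized the powers of the logarithm. We do not treat $T>d/L^{C_0}$, where the threshold has already fallen to a polylogarithm. For $T>4\sqrt d$ and $\eta_1>\sqrt d/(kT^2)$, our proof does not cover $(d/T)^2<m\le\Delta L$.

The lower bound concerns this algorithm in the limit $T_2\to\infty$, and does not apply to end-to-end training. Finally, balancing $S_2$ would remove the leading offset. Our remaining error terms suggest that the exponent would then be $1/3$, but we have not proved this.

## A. Proof of Lemma 4.4

Condition on $S_1$. Whp each label occurs in it at least $m_1/3$ times. Take $R=\lfloor q/(1000\Delta)\rfloor$, and consider an $R$-promising filter for label $+1$.

Given its size, $A_0$ is a uniformly random subset of $\mathcal S$. A background has at most $\Delta$ patterns, so the expected fraction of $S_1$ that meets $A_0$ is at most $R\Delta/q\le1/1000$. By Markov's inequality, this fraction is at most $1/100$ with probability at least $0.9$.

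Suppose this happens. By (1), (2) and (4), at each step $\theta_t$ gains at least $\frac7{16}(\frac13-\frac1{100})>0.14$, and a spurious coordinate gains at most $1/100$. All coordinates start at most $1/200$, so the filter is a detector.

By (3), each filter has these properties with probability $\Omega(1/\Delta)$, independently of the others. A Chernoff bound completes the proof, and label $-1$ is symmetric. ∎

## B. Proof of Lemma 4.5

We use bounded differences in the following form. Let $F$ be a function of independent variables. Suppose changing the $j$-th variable changes $F$ by at most $f_j$, where $\sum_jf_j^2\le s^2$. Then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2s^2/8}$ for all $\lambda$ (McDiarmid, 1989). Integrating over a Gaussian $\lambda$ gives
$$\mathbb E\exp\big((F-\mathbb EF)^2/s^2\big)\le\sqrt2 .\tag{10}$$

**Claim 1.** The upper bound is Hoeffding's inequality. The lower bound fails with probability $O(1/L+m^{-1/2})$, since each value of a sum of $m_1$ or $m_2$ random signs has probability $O(m^{-1/2})$.

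**Claim 2.** A fixed set of $H$ patterns is missed with probability at most $d^{-10}$. Since $m\le d^2$, a union bound over sets of $H$ patterns and sets of $H$ examples gives failure probability at most $(d\cdot d^2\cdot d^{-10})^H$.

**Claim 3.** By a Chernoff bound, whp every spurious pattern occurs in at most $M=O(pm+L)$ examples, so $|E_j|\le M$. If $pm\le L$, then $\sum_jG_j^2\le Mm\lesssim m$.

In general, condition on the backgrounds and fix the first $H$ patterns of the ordering. Their sums $G_j$ are independent sums of random signs. By (10), omitting empty cells,
$$\sum_{\text{first }H}\frac{G_j^2}{|E_j|}\le12HL\tag{11}$$
except with probability $2^{H/2}d^{-3H}$. A union bound over at most $d^H$ lists shows that whp (11) holds for all orderings. By Claim 2, the later cells contain fewer than $H$ examples in total. Hence $\sum_jG_j^2\le12HLM+HM$, which is $\lesssim m$ when $pm>L$.

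**Claim 4.** A fixed set of $K$ patterns is missed with probability $\rho$, independently of the label. Since $\rho m\gg1$, the counting statements follow from Chernoff bounds and a union bound over $d^K$ sets. By Cauchy–Schwarz, (11) and Claim 2, the required sum is at most $\sqrt{12HL\cdot2\rho m}+H\le L^2\sqrt{\rho m}$. ∎

## C. Proof of Lemma 4.6

The blocks are independent of $S_1$, so some example misses some block of $Q_i$ with probability at most $(T+1)m\,d^{-10}\le d^{-7}$. By concentration on the sphere, the bound on the initial coordinates fails with probability at most $2de^{-L^2/2}$. Markov's inequality now bounds the fraction of atypical filters.

Let $X_i$ be the event $\min_{j\in Q_i}u^0_{ij}\le\max(0,u^0_{i1},u^0_{i2})$. By exchangeability, each of $u^0_{i1},u^0_{i2}$ exceeds this minimum with probability $|Q_i|/(q+1)$. The minimum is nonpositive only if fewer than $q/4$ spurious coordinates are positive. This has probability at most $e^{-q/8}\le d^{-5}$, because $q\ge4H$. Hence $\mathbb P(X_i)\lesssim1/D$.

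The event $X_i$ depends on the spurious coordinates only through their sorted values, so it is independent of their ordering. Therefore $\mathbb P(j\in Q_i)\lesssim1/D$ and $\mathbb P(X_i,\ j\in Q_i)\lesssim1/D^2$. These events are independent across filters, and $k/D^2\ge8d$. The remaining claims follow from Chernoff bounds, a union bound over $j$, and $D\gg1$. ∎

## D. Proof of Lemma 4.7

**Claim 1.** We show by induction that at time $t\le T$, the spurious coordinates outside the first $t$ blocks are unchanged. Suppose this holds at time $t<T$. Every example contains a pattern of block $t+1$, and this pattern precedes all later blocks. So no later block is selected.

In a regular filter, that pattern also has a positive coordinate and precedes $o_1$ and $o_2$, whose coordinates are inductively unchanged. So every example selects its first spurious pattern.

**Claim 2.** By (2) and Lemma 4.5(3), $\|g^t_i\|_2\le\epsilon_0+\bar N_t/4$ for some $\epsilon_0\lesssim m^{-1/2}$. By (5), we may take $\epsilon_0\ge L/\sqrt d$.

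At time $t$, the coordinates of a regular filter are thus at most $(t+1)(\epsilon_0+\bar N_t/4)$. Those of any filter are at most $t+1$. Let $\phi\lesssim1/D$ be the fraction of filters that are not regular. The resulting bound on $|N_t|$ is increasing in $t$, so
$$\bar N_t\le k\eta_1(t+1)\big(\epsilon_0+\bar N_t/4+\phi\big).$$
Now $k\eta_1T\le1/4$, and $k\eta_1T\phi\lesssim m^{-1/2}$ by (5). Rearranging gives $\bar N_t\lesssim m^{-1/2}(t+1)/T$, and hence $\|g_i^t\|_2\lesssim m^{-1/2}$.

**Claim 3.** By symmetry let $a_i=1$. A spurious coordinate $j$ can increase only if it is positive and $j$ precedes $o_1$. If $j$ also precedes $o_2$, its increment is $g^t_{ij}$. Otherwise the negative examples of $E_j$ select $o_2$, and the increment is
$$g^t_{ij}+\frac1{m_1}\sum_{s\in E_j,\ y_s=-1}|c^t_s| .$$

Summed over $j$ and $t$, these extra terms are at most the total decrease of $u_{i2}$. That coordinate starts at most $1/200$, never increases, and moves only while it is positive. Its total decrease is thus at most $1/200+9/16<1$, and is zero if $o_2$ is never selected.

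The initial coordinates contribute at most $L\sqrt{|Q_i|/d}\,/\,T\lesssim\Delta^{-1/2}\lesssim m^{-1/2}$ to $U_i$. The terms $g_i^t$ contribute at most $\max_t\|g_i^t\|_2$. The claim follows from the triangle inequality, after enlarging $\epsilon$. ∎

The exponent hidden in $\epsilon$, and hence $C_2$, does not depend on $C_1$.

## E. Proofs of Lemmas 4.8 and 4.9

Let $\tau=\lceil T/L^{C_2}\rceil$. Under the hypotheses of either lemma,
$$\bar N_t\le\beta\qquad\text{for all }t<\tau .\tag{12}$$
If $T\ge L^{C_2}$, this follows from Lemma 4.7(2), since $\tau\le2T/L^{C_2}$. Otherwise $\tau=1$ and $m\le\sqrt d$, so $\bar N_0\le L/\sqrt d+d^{-6}\le\beta$. We take $C_1\ge14\kappa$, so that $\rho\le L^{-7}$.

**Proof of Lemma 4.8.** By symmetry assume $\bar y_1\le-4\beta$. Let $R=\lfloor\beta\tau/(4\epsilon)\rfloor$, so that $R+1\gtrsim T$ and $R\le q$. By (3), a Chernoff bound and Lemma 4.6, whp for each label a fraction $\gtrsim1/D$ of the filters are typical and $R$-promising. Fix such a filter for label $+1$, and define
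$$\Phi_t=\sum_{j\in A_t}(u^t_{ij}-\theta_t)\ge0 .$$
Then $\Phi_0\le R\epsilon$.

Suppose $t<\tau$ and $|A_t|\ge K$. The set $A_t$ is an initial segment of the ordering of $\mathcal S$, and each $j\in A_t$ has increment exactly $g^t_{ij}$. By (2), (12) and Lemma 4.5(4),
$$\sum_{j\in A_t}g^t_{ij}\le\frac{\bar y_1}2+L^2\sqrt{\rho/m}+\frac\beta4\le-\beta .$$
Using (4), $\theta_{t+1}\ge\theta_t$ and $|g^t_{ij}|\le\epsilon$, we get
$$\Phi_{t+1}\le\Phi_t+\sum_{j\in A_{t+1}}g^t_{ij}\le\Phi_t-\beta+\epsilon\,|A_t\setminus A_{t+1}| .$$

Each pattern leaves $A_t$ at most once. If $|A_t|\ge K$ held for all $t<\tau$, we would obtain $\Phi_\tau\le2R\epsilon-\beta\tau<0$, which is impossible. By (4), therefore, $|A_t|<K$ for all $t\ge\tau$.

By Lemma 4.5(4), at each of these steps at least $\rho m_1/4$ positive examples miss $A_t$ and select $o_1$. So $\theta_t$ gains at least $7\rho/64\ge\rho/10$ per step. Since $\tau\le T/2$, we conclude that $\theta_T\ge\rho T/20$. ∎

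**Proof of Lemma 4.9.** Let $I_t=\frac1{m_1}\sum_sc^t_s$. By (2) and (12), for $t<\tau$ the number $I_t$ has the sign of $\bar y_1$, and $|I_t|\ge\beta$. Thus $|\sum_{t<\tau}I_t|\ge\beta\tau$. So there are $t_0\in\{0,\tau\}$ and a sign $a$ with
$$a\sum_{t_0\le t<T}I_t\ge\beta\tau/2 .$$

Fix a regular filter with $a_i=a$. Let $\Sigma_t$ be the sum of its $H$ largest spurious coordinates. The last block of its window stays positive, so $\Sigma_t\ge0$. By Lemmas 4.7(1) and 4.5(2), all but at most $H$ examples select one of these $H$ patterns. Hence $\Sigma_{t+1}\ge\Sigma_t+aI_t-H/m_1$.

Since $m\gg1$, we get $\Sigma_T\ge\beta\tau/2-TH/m_1\ge\beta\tau/4$. The largest spurious coordinate is therefore at least
$$\frac{T\beta}{4HL^{C_2}} .\tag{13}$$

In one step, the $(K+1)$-th largest spurious coordinate grows by at most the largest absolute increment among the patterns after the first $K$. By (2) and Lemmas 4.5(4) and 4.7(2), this is at most $L^2\sqrt{\rho/m}+\rho\epsilon$. At time $T$, that coordinate is thus at most
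$$L/\sqrt d+T\big(L^2\sqrt{\rho/m}+\rho\epsilon\big).$$
We now fix $C_1$ so large that the second term is at most a quarter of (13). If $m\le\sqrt d$, then $L/\sqrt d\le L/m$, which is also at most a quarter of (13). ∎

## F. Proof of Lemma 4.10

**Truncation.** If $b$ meets the last block of a typical filter, then $z_i=\tilde z_i$ by Lemma 4.7(1). Each block is missed with probability at most $d^{-10}$. By Lemma 4.6 and Markov's inequality,
$$\|z-\tilde z\|\le2d^{-3}\quad\text{except with probability }d^{-4}.\tag{14}$$
We first study $\tilde\xi=\tilde z-\mu_y$.

**Linear forms.** Put $\tilde u_{ij}=0$ and $U_i=0$ for atypical filters. Adding or removing pattern $j$ changes $\langle v,\tilde z\rangle$ by at most $f_j=\frac1k\sum_i|v_i|\tilde u_{ij}$. By Cauchy–Schwarz, omitting filters with $U_i=0$,
$$f_j^2\le\Big(\frac1k\sum_i\frac{v_i^2\tilde u_{ij}^2}{U_i^2}\Big)\Big(\frac1k\sum_{i:\,j\in Q_i}U_i^2\Big).$$
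The first factor sums over $j$ to at most $\|v\|^2$. By Lemmas 4.6(3) and 4.7(3), the second factor is
$$\lesssim\frac{\epsilon^2}{D}+\frac1{D^2T^2}\lesssim\frac1{Dm}.$$
So $\sum_jf_j^2\le\nu_0^2\|v\|^2$, for some $\nu_0$ with $(Dm)^{-1/2}\le\nu_0\lesssim(Dm)^{-1/2}$.

The law $\mathbb P_0$ results from drawing a Poisson number of spurious patches, with mean $n-1$. This number equals $n-1$ with probability at least $1/(e\sqrt n)$. Hence the true law of $b$ is at most $ed\,\mathbb P_0$. Applying (10) under $\mathbb P_0$, we obtain for either label and $v\ne0$, under the true law,
$$\mathbb E\exp\Big(\frac{\langle v,\tilde\xi\rangle^2}{\nu_0^2\|v\|^2}\Big)\le d^2 .\tag{15}$$
Thus $|\langle v,\tilde\xi\rangle|\le3\sqrt L\,\nu_0\|v\|$ except with probability $d^{-7}$. With (14) and $\nu_0\ge d^{-2}$, this proves Claim 1. Applying it to an orthonormal basis of $V$ bounds all the $\|P\xi_s\|$, after doubling $\nu$.

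**Diagonal entries.** Let $F=\frac1k\sum_{i\text{ regular}}\tilde\xi_i^2$, so that $\mathbb E_0F=\sigma^2$. Adding or removing pattern $j$ changes $F$ by at most $\frac1k\sum_i2\epsilon\,\tilde u_{ij}$. This is at most the value of $f_j$ for the all-ones vector, which has norm $1$. As above, $|F-\sigma^2|\le3\sqrt L\,\nu_0$ except with probability $d^{-7}$. The exposed filters add $\lesssim1/D$ to $\|\tilde\xi\|^2$. So whp, for all $s\in S_2$,
$$\big|\|\tilde\xi_s\|^2-\sigma^2\big|\lesssim(Dm)^{-1/2}+1/D .\tag{16}$$

**Off-diagonal entries.** Let $\Xi$ be the linear map with columns $\tilde\xi_s$. Let $O$ be the off-diagonal part of its Gram matrix $\Xi^*\Xi$.

Fix $J\subseteq S_2$ and a unit vector $f$ supported on $J$, and condition on the examples in $J$. Applying (15) with $v=\Xi f$ to the other examples gives
$$\sum_{s\notin J}\langle\Xi f,\tilde\xi_s\rangle^2\le3m_2L\nu_0^2\|\Xi f\|^2$$
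except with probability $d^{-m_2}$. Take a union bound over all $J$, and over a $1/2$-net of at most $5^{m_2}$ vectors $f$ for each $J$. Whp, every $J^c\times J$ block of $O$ then has norm at most $2\nu_0\sqrt{3m_2L}\,\|\Xi\|_{\rm op}$.

The matrix $O$ is four times the average of these blocks over $J$, when they are padded with zeros. Hence $\|O\|_{\rm op}\lesssim D^{-1/2}\|\Xi\|_{\rm op}$. By (6) and (16),
$$\|\Xi\|_{\rm op}^2\lesssim1/m+1/D+D^{-1/2}\|\Xi\|_{\rm op}.$$
This gives $\|\Xi\|_{\rm op}\lesssim m^{-1/2}+D^{-1/2}$, and so $\|O\|_{\rm op}\lesssim(Dm)^{-1/2}+1/D$.

By (14), passing from $\tilde\xi_s$ to $\xi_s$ changes the Gram matrix by $O(md^{-3})\le1/D$ in operator norm. Subtracting $P\xi_s$ changes it by at most $m\nu^2\lesssim1/D$. Finally, $\nu\sigma\sqrt{2m}\lesssim\nu$ by (6), so we may enlarge $\omega$ to exceed it. ∎

## G. Proof of Lemma 4.11

**Claim 1.** First suppose $T\lesssim1$. Build $v_0$ as in Part 1, using only the typical detectors. These still form a fraction $\Omega(1/\Delta)$ for each label. They are exposed, because they select a discriminative pattern. So $y\langle v_0,\tilde z(b,y)\rangle\ge1$ for every $b\subseteq\mathcal S$, and therefore $\pm\langle v_0,\mu_\pm\rangle\ge1$. Take $v^*=Pv_0$. Then $\|v^*\|^2=O(\Delta)\lesssim D$, and $\|\delta\|\ge2/\|v^*\|$.

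The remaining case is the proportional setting with $T\ge L^{C_2}$. The filters of Lemma 4.8 are exposed. They have $\tilde z_i\ge\rho/20$ for one label. For the other label they have $\tilde z_i\le\epsilon\ll\rho$, by Lemma 4.7(3). Hence $\|\delta\|^2\gtrsim\rho^2/D\gtrsim1/D$.

The largest spurious coordinate of a regular filter lies in its window, and $p_0$ is bounded away from $0$ and $1$. Lemmas 4.9 and 4.6(2) therefore give $\|\mu\|^2\gtrsim1/m$. Put
$$v^*=\frac{2\delta}{\|\delta\|^2}+\Big(1-\frac{2\langle\delta,\delta_+\rangle}{\|\delta\|^2}\Big)\frac{\mu}{\|\mu\|^2}.$$
By (6), $\langle v^*,\mu_\pm\rangle=\pm1$ and $\|v^*\|^2\lesssim D+m$.

**Claim 2.** Consider a regular filter with the sign given by Lemma 4.9. Let $u_*\gtrsim T/\sqrt m$ be its largest spurious coordinate. Under $\mathbb P_0$, we have $\tilde z_i=u_*/T$ with probability at least $p_0$. With probability $(1-p_0)^K\gtrsim1$, the background misses the first $K$ patterns, and then $\tilde z_i\le u_*/(2T)$.

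Writing the variance as half the mean squared difference of two independent copies gives
$$\operatorname{Var}_0(\tilde z_i)\ge p_0(1-p_0)^K\Big(\frac{u_*}{2T}\Big)^2\gtrsim\frac1m .$$
There are at least $k/3$ such filters, so $\sigma^2\gtrsim1/m$. The bound on $\|\mu\|$ follows from (6). ∎

## H. Proof of Lemma 4.12

By the KKT conditions, $\hat a=\sum_{s\in S_2}\lambda_sy_sz(x_s)$ with $\lambda_s\ge0$, and the constraint for $s$ is tight whenever $\lambda_s>0$. In particular $\|\hat a\|^2=\sum_s\lambda_s$.

We have $\hat a-P\hat a=\sum_s\lambda_sy_s(\xi_s-P\xi_s)$. So Lemma 4.10(2) gives
$$\frac{\sigma^2}2\|\lambda\|_2^2\le\|\hat a\|^2=\sum_s\lambda_s\le\sqrt{m_2}\,\|\lambda\|_2 .$$
Hence $\|\lambda\|_2\le2\sqrt{m_2}/\sigma^2$ and $\|\hat a\|^2\le2m_2/\sigma^2$. Since $\omega\ge\nu\sigma\sqrt{2m}$, we also get $\nu\|\hat a\|\le\zeta$.

Define $\Lambda_\pm=\frac{\sigma^2}{m_2}\sum_{s:\,y_s=\pm1}\lambda_s$, so that $\Lambda_++\Lambda_-\le2$. Applying $P$ to the expansion of $\hat a$, and using $\|P\xi_s\|\le\nu$, gives (9).

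For (8), write
$$y_s\langle\hat a,z(x_s)\rangle=\gamma_{y_s}+\sigma^2\lambda_s+e_s .$$
The error $e_s$ has two terms. One is $y_s\langle\hat a,P\xi_s\rangle$. The other comes from the difference between $\sigma^2I$ and the Gram matrix of the vectors $\xi_s-P\xi_s$. Therefore
$$\sum_s|e_s|\le m_2\nu\|\hat a\|+\sqrt{m_2}\,\omega\|\lambda\|_2\le3m_2\zeta .$$
Feasibility and complementary slackness give $\sigma^2\lambda_s=(1-\gamma_{y_s}-e_s)^+$. Summing over each class and dividing by $m_2$ proves (8). ∎
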